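# LOWER BOUNDS FOR ESTIMATING $f(0+)$ WHEN THE INSPECTION TIME IS FINITE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Woodroofe and Sun (1993) estimated a mean lifetime from the ages of $n$ systems inspected at time $t$, treating the ages as a sample from their limiting density $f$. Here $t$ is finite and grows with $n$. The lifetimes are assumed to have all moments and a distribution function asymptotic to a positive multiple of $x^{p-1}$ at zero, where $p>1$. No smoothness is assumed. Let $r=(p-1)/(2p-1)$. It is shown that the limit theorem for the penalized maximum likelihood estimator of $f(0+)$, with rate $n^{-r}$, holds for all such lifetimes if and only if $t/n^{pr}$ is bounded away from zero. Otherwise the estimator may diverge along a subsequence. A kernel estimator attains the rate $n^{-r}$ throughout the class when $t\ge n^r(\log n)^{2p}$, and no estimator does so when $\log n\ll t\ll n^r$. The positive results rest on a sharp remainder in the renewal theorem.

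*Key words and phrases:* Backward recurrence time, decreasing density, lower bound, penalized likelihood, renewal theorem.

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be i.i.d. positive lifetimes with distribution function $G$ and finite mean $\nu$, and let $S_k=Y_1+\cdots+Y_k$, $k\ge0$, be the times at which a system is restarted. An inspection at time $t$ reveals the age $X=t-\max\{S_k:S_k\le t\}$. If $G$ is nonarithmetic, then as $t\to\infty$ the distribution function $F_t$ of $X$ converges to the distribution function $F$ with density

$$f(x)=[1-G(x-)]/\nu,\qquad x>0 .$$

This density is non-increasing, and $f_0=f(0+)=1/\nu$. The problem is to estimate $f_0$ from the ages $X_1,\ldots,X_n$ of $n$ independent systems.

This is Example 1 of Woodroofe and Sun (1993), called WS below. They replaced $F_t$ by $F$, and removed the inconsistency of the maximum likelihood estimator at zero by subtracting $n\alpha f(0+)$ from the log likelihood. If $x_1\le\cdots\le x_n$ are the ordered ages and $x_n>\alpha$, their estimator is $\hat f_n(0+)=(1-\hat\gamma)/\alpha$, where $\hat\gamma$ is the root in $(0,1)$ of

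$$\gamma=1-\alpha\max_{1\le k\le n}\frac{k/n}{\alpha+\gamma x_k}.\tag{1}$$

Suppose that, for some $p>1$ and $f_1\ge0$,

$$F(x)=f_0x-f_1x^p+o(x^p)\quad\text{as }x\searrow0,\tag{2}$$

and write $s=p-1$, $q=1/(2p-1)$ and $r=sq$. Theorem 4 of WS states that, *for a sample from $F$* and $\alpha=cn^{-pq}$ with $c>0$,

$$n^r\{\hat f_n(0+)-f_0\}\Rightarrow S_{c,\beta}=\sup_{u>0}\frac{W(u)-c-\beta u^p}{u},\tag{3}$$

where $\beta=f_1f_0^{p-1}$ and $W$ is a standard Brownian motion.

The ages, however, are a sample from $F_t$. The questions studied here are how large $t$ must be for (3) to hold, and how much earlier the inspection may be made if another estimator is used.

Since $G$ is monotone, (2) holds with $f_1>0$ if and only if

$$G(x)\sim bx^{s}\quad\text{as }x\searrow0,\ \text{ for some }b>0.\tag{4}$$

Let $\mathcal G_p$ be the class of all $G$ that satisfy (4) and have finite moments of every order. Its members are nonarithmetic. Throughout, $t=t_n\to\infty$, and penalties $\alpha=\alpha_n$ are nonrandom with $\alpha\to0$ and $n\alpha\to\infty$.

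Relation (3) turns out to hold for every $G\in\mathcal G_p$ exactly when $\liminf t/n^{pr}>0$. For the best estimator, the threshold for the rate $n^{-r}$ is $n^r$, up to a logarithmic factor. For $p=2$ the two thresholds are $n^{2/3}$ and $n^{1/3}$, and for $p=3$ they are $n^{6/5}$ and $n^{2/5}$. More generally, if $t=n^\tau$, then the supremum of the rate exponents attainable throughout $\mathcal G_p$ is $\min(r,\tau/p)$ for penalized maximum likelihood and $\min(r,\tau)$ for arbitrary estimators.

Section 2 describes earlier work and the source of the difficulty. The distance from $F_t$ to $F$ is determined in Section 3 and applied to the penalized estimator in Section 4. Section 5 gives the better estimator, and Section 6 the lower bound for all estimators.

## 2. Why the Inspection Time Matters

Later work on $f(0+)$ includes a data-driven penalty (Sun and Woodroofe (1996)), evaluation of the unpenalized estimator near zero (Kulikov and Lopuhaä (2006)), limit theory for unbounded densities (Balabdaoui et al. (2011)) and Bayes estimators (Jongbloed, van der Meulen and Pang (2021)). All of it starts from a sample from a non-increasing density. Equilibrium is also assumed in the renewal sampling schemes reviewed by Gill and Keiding (2010). Two examples indicate when that assumption is harmless and when it is not.

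**Example 1.** Suppose that $G\in\mathcal G_p$ has an exponential moment, and that the modulus of its characteristic function is bounded away from one at infinity. Then the remainder in the renewal theorem is exponentially small (Stone (1965)). By (9) and the proof of Theorem 2(a) below, (3) holds as soon as $t/\log n\to\infty$.

**Example 2.** Suppose that all but a fraction $o(1/t)$ of the lifetimes are multiples of a small number $d$. Then nearly every age is congruent to $t$ modulo $d$. If $t$ is just above a multiple of $d$, the ages have an atom near zero with mass of order $d$, and a penalty $\alpha\ll d$ does not suppress it. If $t$ lies between two multiples, almost no ages are near zero. Very short lifetimes, which affect $\nu$, may then go unnoticed.

Condition (4) allows the behavior of Example 2 when $td^s$ is small, and a single $G$ may show it for infinitely many $d$. The two positions of $t$ lead to Proposition 1 and Theorem 4.

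The closest work on the probabilistic side is that of Carlsson (1983). He obtained polynomial remainders in the renewal theorem when the characteristic function approaches one at most polynomially fast, with exponents that depend on the number of moments. An exact threshold requires the endpoint estimate $o(t^{-1/s})$, with no logarithmic loss. This is derived next from (4).

## 3. The Distance from Equilibrium

Let $G\in\mathcal G_p$, and let $U=\sum_{k\ge0}G^{*k}$ be its renewal measure. Then

$$F_t(dx)=[1-G(x)]\,U(t-dx),\qquad 0\le x\le t.\tag{5}$$

For real $u$ let

$$R(u)=U(-\infty,u]-\frac u\nu-\frac{EY_1^2}{2\nu^2},\qquad R^*(u)=\sup_{v\ge u}|R(v)| .$$

It is classical that $R(u)\to0$ as $u\to\infty$ (Feller (1971, Section XI.3)). Write $\|\cdot\|$ for the total variation norm of a signed measure or the $L_1$ norm of a function. Since $R$ is bounded on $[0,\infty)$ and linear on $(-\infty,0)$, any signed measure $g$ satisfies

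$$|g*R(u)|\le\|g\|R^*(u/2)+C\int_{y>u/2}(1+y)\,|g|(dy),\qquad u>0.\tag{6}$$

A function of $u$ is called *negligible* if it is $O(u^{-N})$ as $u\to\infty$ for every $N$.

For a function $g$ let $g_\ell(x)=g(x/\ell)/\ell$ and $\mathcal Fg(\xi)=\int e^{-i\xi x}g(x)dx$. The usual Littlewood–Paley decomposition is used. Fix a real Schwartz function $\kappa$ with $\mathcal F\kappa=1$ on $[-1,1]$ and $\mathcal F\kappa=0$ off $[-2,2]$, and let $\psi=\kappa-\kappa_2$. Then $\psi_\ell=\kappa_\ell-\kappa_{2\ell}$, and $\mathcal F\psi$ vanishes unless $1/2\le|\xi|\le2$.

**Lemma 1.** *For every $A>0$, all sufficiently small $\ell$ and all $k\ge1$,*

$$\|\psi_\ell*G^{*k}\|\le\|\psi\|\exp(-Ak\ell^s).$$

**Proof.** Let $\chi$ be a Schwartz function with $\int\chi=0$ and $\mathcal F\chi=1$ on the support of $\mathcal F\psi$. Let $B_m$ have distribution function $(x/m)^s$ on $[0,m]$. Since $B_1$ has a density, $\|\chi*B_m\|=\|\chi_{1/m}*B_1\|\to0$ as $m\to\infty$. Fix $m$ with $\|\chi*B_m\|<1/2$ and $bm^s>2A$.

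By (4), the conditional law $B_{m,\ell}$ of $Y_1/\ell$ given $Y_1\le m\ell$ converges weakly to $B_m$ as $\ell\to0$. So $\|\chi*B_{m,\ell}\|\to\|\chi*B_m\|$ by dominated convergence. For small $\ell$, the measure

$$G^\sharp=G|_{(m\ell,\infty)}+\chi_\ell*G|_{(0,m\ell]}$$

therefore has norm at most $1-G(m\ell)/2\le1-A\ell^s$. The Fourier transforms of $G$ and $G^\sharp$ agree on the support of $\mathcal F\psi_\ell$. Hence $\psi_\ell*G^{*k}=\psi_\ell*(G^\sharp)^{*k}$, and the bound follows.

**Lemma 2.** *For all $A,N>0$ there are $C$ and $\ell_0\le1$ such that, for all $u\ge1$ and all powers of two $\ell\le\ell_0$,*

$$|\kappa_\ell*R(u)|\le\|\psi\|R^*(u/2)\sum_{i\ge0}\exp\{-Au(2^i\ell)^s\}+Cu^{-N}\log(2/\ell).\tag{7}$$

**Proof.** Let $\ell_0\le 1$ be a power of two below which Lemma 1 applies with $8\nu A$ in place of $A$. Write $\kappa_\ell=\kappa_{\ell_0}+\sum\psi_\lambda$, where the sum is over the powers of two $\lambda\in[\ell,\ell_0)$.

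First, $\kappa_{\ell_0}*R$ is negligible. This is clear for the part of $R$ on $(-\infty,0)$. With $\varphi(z)=Ee^{-zY_1}$, the part on $[0,\infty)$ has Laplace transform

$$\tilde R(z)=\frac1{z[1-\varphi(z)]}-\frac1{\nu z^2}-\frac{EY_1^2}{2\nu^2z},\qquad \operatorname{Re}z>0.$$

On $\operatorname{Re}z\ge0$ the function $\varphi$ is infinitely differentiable, and it equals one only at zero. By Taylor's formula, the two subtracted terms cancel the singularity there. So $\tilde R$ extends smoothly to $\operatorname{Re}z\ge0$. Multiplying $R(u)$ by $e^{-\sigma u}$, inverting, and letting $\sigma\searrow0$ gives

$$\kappa_{\ell_0}*(R1_{[0,\infty)})(u)=\frac1{2\pi}\int e^{i\xi u}\mathcal F\kappa(\ell_0\xi)\tilde R(i\xi)\,d\xi .$$

This is the transform of a smooth function with compact support, and so is negligible.

Next let $k=\lceil u/(8\nu)\rceil$. From the definition of $R$,

$$R(v)-G^{*k}*R(v)=-\sum_{i<k}P\{S_i>v\}.\tag{8}$$

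For every $m\ge2$, $E|S_k-k\nu|^m=O(u^{m/2})$, and $\int|y|^m|\psi_\lambda(y)|dy$ is bounded for $\lambda\le1$. The right side of (8) is bounded in absolute value by $k$ everywhere, and by $kP\{S_k>u/2\}$ for $v\ge u/2$. Its convolution with $\psi_\lambda$, evaluated at $u$, is therefore negligible, uniformly in $\lambda\le1$. By the same moment bounds, so is the last term of (6) for $g=\psi_\lambda*G^{*k}$. Thus (6) and Lemma 1 give

$$|\psi_\lambda*R(u)|\le\|\psi\|e^{-Au\lambda^s}R^*(u/2)+Cu^{-N},$$

and (7) follows by summing over $\lambda$.

**Theorem 1.** *If $G\in\mathcal G_p$, then as $t\to\infty$,*

$$R(t)=o(t^{-1/s})\qquad\text{and}\qquad\Delta_t=\sup_x|F_t(x)-F(x)|=o(t^{-1/s}).$$

**Proof.** Given $\varepsilon,L>0$, let $\ell$ be the largest power of two not exceeding $\varepsilon t^{-1/s}$, and let $\phi$ be the uniform density on $[0,L\ell]$. Since $R(u)+u/\nu$ is non-decreasing,

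$$\phi*R(u)-L\ell/\nu\le R(u)\le\phi*R(u+L\ell)+L\ell/\nu .$$

Write $\phi*R=\phi*(\kappa_\ell*R)+(\phi-\phi*\kappa_\ell)*R$. Here $\|\phi-\phi*\kappa_\ell\|\le C_1/L$, with $C_1=2\int|y\kappa(y)|dy$. Applying (7) to the first term and (6) to the second gives, for large $t$,

$$R^*(t)\le\frac{L\ell}\nu+\Big[\frac{C_1}L+\|\psi\|\sum_{i\ge0}\exp\{-\tfrac12A(2^{i-1}\varepsilon)^s\}\Big]R^*(t/4)+o(t^{-1/s}).$$

Fix $L$ so that $C_1/L\le4^{-1-1/s}$. For any $\varepsilon$, the constant $A$ may then be chosen so that the bracket is at most $\frac12 4^{-1/s}$. The locally bounded function $w(t)=t^{1/s}R^*(t)$ then satisfies

$$w(t)\le L\varepsilon/\nu+\tfrac12w(t/4)+o(1).$$

Iteration shows that $\limsup w(t)\le2L\varepsilon/\nu$. Since $\varepsilon$ is arbitrary, the first assertion follows.

By (5), $F_t(x)-F(x)=E[U(t-I)-|I|/\nu]$ for $x\le t$, where $I$ is the random interval $[0,x]\cap[0,Y_1)$. For $x\le t/3$ this is at most $2R^*(t/2)$ in absolute value. Monotonicity of $F_t$ and $F$ then gives

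$$\Delta_t\le2R^*(t/2)+1-F(t/3),\tag{9}$$

and $1-F$ is negligible.

The order in Theorem 1 cannot be reduced. The examples that show this use two devices, both needed again in Section 6.

*Rounding.* Let $\Lambda$ consist of points $1=\lambda_1>\lambda_2>\cdots\to0$ with $\lambda_{i+1}/\lambda_i\to1$. Take a variable with distribution function $x^s$ on $(0,1]$, round it up to $\Lambda$, and call the resulting law $G_\Lambda$. Then $G_\Lambda(\lambda_i)=\lambda_i^s$, so $G_\Lambda\in\mathcal G_p$.

*Scaling.* If lifetimes are divided by $a\in[1/2,1]$, then $f_0$ is multiplied by $a$, and the age at time $t$ becomes $1/a$ times the original age at time $at$. The choice of $a$ places the inspection times relative to the lattices.

**Proposition 1.** *Let $t_n\to\infty$, and let $\alpha_n$ be any positive sequence with $\liminf t_n\alpha_n^s=0$. Then there is a $G\in\mathcal G_p$ with bounded support for which $\limsup F_{t_n}(\alpha_n)/\alpha_n=\infty$.*

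**Proof.** Start with $h_0=1$ and $I_0=[1/2,1]$. At stage $j$, take $n=n_j>n_{j-1}$ far out in a subsequence along which $t\alpha^s\to0$. Let $d_j$ be the power of two in $[j\alpha,2j\alpha)$, let $h_j=2^jd_j<h_{j-1}$, and put the multiples of $d_j$ in $[h_j,h_{j-1}]$ into $\Lambda$. The restriction of $G_\Lambda$ to $(h_j,1]$ is now determined, and it is carried by $d_j\mathbb Z$. Let $U_j$ be the renewal measure of this restriction.

The unrounded lifetimes have mean $s/p$, and $th_j^s\to0$. So if $n$ is large, then with probability at least $1/2$ the first $\lceil2p(t+1)/s\rceil$ lifetimes all exceed $h_j$ and have sum greater than $t+1$. No lifetime exceeds one. Hence $U_j(u,u+1]\ge1/2$ for $0\le u\le t$, and each such interval contains a point $z$ with $U_j\{z\}\ge d_j/2$. If $n$ is large, there is such a $z$ with $[z,z+\alpha/2]\subset tI_{j-1}$. Define $I_j$ by $tI_j=[z,z+\alpha/2]$.

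Finally, let $a\in\bigcap I_j$, and let $G$ be the law of $Y/a$, where $Y$ has law $G_\Lambda$. For $n=n_j$, a renewal of the unscaled process at $z$ forces the scaled age at time $t$ to be at most $\alpha$. So $F_t(\alpha)\ge d_j/2\ge j\alpha/2$.

## 4. The Penalized Estimator

Let $\mathbb F_n$ be the empirical distribution function of the ages, and let

$$M(\alpha)=\max_{1\le k\le n}\frac{k/n}{\alpha+x_k}=\sup_{x\ge0}\frac{\mathbb F_n(x)}{\alpha+x}.$$

The next lemma adapts Lemma 1 and Corollary 1 of WS to samples that may contain ties.

**Lemma 3.** *If $x_n>\alpha$, then (1) has a unique root in $(0,1)$, and $\hat f_n(0+)\ge M(\alpha)$. If $4\alpha M(\alpha)<1$, then $x_n>\alpha$ and $\hat f_n(0+)\le M(\alpha)+4\alpha M(\alpha)^2$.*

**Proof.** Let $g(\gamma)$ be the maximum in (1), so that $M\le g(\gamma)\le M/\gamma$ for $0<\gamma\le1$. The function $1-\alpha g(\gamma)-\gamma$ is concave, vanishes at zero with right derivative $x_n/\alpha-1$, and is negative at one. Since $\hat f_n(0+)=g(\hat\gamma)$, the first assertion follows.

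If $4\alpha M<1$, then $x_n>3\alpha$ and the same function is positive at $1/2$. So $\hat\gamma>1/2$ and $g(\hat\gamma)\le2M$. Hence $g(\hat\gamma)=\hat\gamma g(\hat\gamma)+\alpha g(\hat\gamma)^2\le M+4\alpha M^2$.

**Theorem 2.** *(a) Suppose that $\liminf t\alpha^s>0$, and let $G\in\mathcal G_p$. Then $\hat f_n(0+)\to f_0$ in probability. If $\alpha=cn^{-pq}$, then (3) holds. If $n^{pq}\alpha\to\infty$, then $\{f_0-\hat f_n(0+)\}/\alpha^{s/p}$ lies between two positive constants with probability tending to one.*

*(b) If $\liminf t\alpha^s=0$, then there is a $G\in\mathcal G_p$ with bounded support for which $\hat f_n(0+)\to\infty$ in probability along a subsequence.*

**Proof.** (a) By Theorem 1, $\Delta_t=o(\alpha)$. Write $x_k=F_t^{-1}(V_k)$, where $V_1<\cdots<V_n$ are uniform order statistics with empirical distribution function $\mathbb V_n$. The standard bound $E\sup_{v\le w}|\mathbb V_n(v)-v|^2\le Cw/n$, applied on dyadic blocks, gives

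$$\sup_v\{|\mathbb V_n(v)-v|-\zeta v\}=O_p(1/(n\zeta))$$

for any sequence $0<\zeta\le1$. If $n\alpha\zeta\to\infty$, it follows that $|\mathbb F_n-F|\le\zeta F+o_p(\alpha)$ uniformly. Hence

$$f_0-M(\alpha)=\inf_{x\ge0}\frac{[f_0+o_p(1)]\alpha+f_0x-F(x)}{\alpha+x}+O(\zeta).$$

Since $f_1>0$, the difference $f_0x-F(x)$ lies between two positive multiples of $\min(x^p,x)$. The infimum is therefore of exact order $\alpha^{s/p}$, the order attained at $x=\alpha^{1/p}$. In view of Lemma 3, the choice $\zeta=(n\alpha)^{-1/2}$ proves consistency, and the choice $\zeta=n^{-r}$ proves the last assertion.

For (3), let $M^\circ$ be defined like $M$ from $x_k^\circ=F^{-1}(V_k)$, an ordered sample from $F$. Fix $0<\varepsilon<1$. Since $F^{-1}$ is Lipschitz on $[0,3/4]$, for large $n$,

$$|x_k-x_k^\circ|\le C\Delta_t\le\varepsilon\alpha\qquad\text{whenever }V_k\le1/2 .$$

If $V_k>1/2$, then $x_k$ and $x_k^\circ$ are both at least $F^{-1}(V_k-\Delta_t)$. As $v/F^{-1}(v)$ is non-increasing, the corresponding terms of $M$ and $M^\circ$ are at most $1/[3F^{-1}(1/3)]+o_p(1)$, and this constant is less than $f_0$. But $M(\alpha)$ and $M^\circ((1\pm\varepsilon)\alpha)$ all tend to $f_0$, so these terms may be ignored. Thus, with probability tending to one,

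$$M^\circ((1+\varepsilon)\alpha)\le M(\alpha)\le M^\circ((1-\varepsilon)\alpha).$$

Theorem 4 of WS, Lemma 3 and $\alpha=o(n^{-r})$ show that $n^r\{M^\circ((1\pm\varepsilon)\alpha)-f_0\}\Rightarrow S_{(1\pm\varepsilon)c,\beta}$. The variable $S_{c,\beta}$ is finite and convex in $c>0$, hence continuous in $c$. Letting $\varepsilon\to0$ and using Lemma 3 again proves (3).

(b) Take $G$ from Proposition 1. Along a subsequence, $F_t(\alpha)/\alpha\to\infty$ and so $nF_t(\alpha)\to\infty$. Hence $M(\alpha)\ge\mathbb F_n(\alpha)/(2\alpha)\to\infty$ in probability. Also $P\{x_n>\alpha\}\to1$, because $F_t(\alpha)\to0$. Lemma 3 completes the proof.

**Corollary 1.** *With $\alpha=cn^{-pq}$, relation (3) holds for every $G\in\mathcal G_p$ if and only if $\liminf t/n^{pr}>0$.*

**Corollary 2.** *Let $t=o(n^{pr})$. The penalty $\alpha=t^{-1/s}$ gives $\hat f_n(0+)-f_0=O_p(t^{-1/p})$ for every $G\in\mathcal G_p$. No nonrandom penalty with $\alpha\to0$ and $n\alpha\to\infty$ gives $o_p(t^{-1/p})$ for every $G\in\mathcal G_p$.*

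**Proof.** Corollary 1 is immediate. For Corollary 2, part (b) disposes of all penalties except those with $\liminf t\alpha^s>0$. For these $n^{pq}\alpha\to\infty$, and the last assertion of part (a) applies.

**Remark 1.** WS also allow $f_1=0$, and then no growth rate of $t$ is sufficient. In the proof of Proposition 1, replace $G_\Lambda$ by the law with mass $v_{j-1}-v_j$ at $1-d_j$. Here $1/2\ge d_1>d_2>\cdots$ are chosen as before, $v_0=1$, and $v_j\in(0,v_{j-1})$ is chosen at stage $j$ so that $(2t+3)v_j\le1/2$. Let $U_j$ be the renewal measure of the first $j$ atoms. The argument then needs only $t\to\infty$ and $\alpha\to0$. It produces a nonarithmetic $G$ on $[1/2,2]$ for which $\hat f_n(0+)$ diverges along a subsequence.

## 5. A Better Estimator

The penalized estimator is sensitive to an atom near zero because it uses the counts $\mathbb F_n(x)$, whose weights jump at the origin. A weight that rises smoothly from zero averages out the lattice.

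Let $K$ be a probability density that vanishes off $[0,1]$, and suppose that $\mathcal FK$ and its derivative are $O(\exp(-c\sqrt{|\xi|}))$ for some $c>0$. A multiple of $\exp\{-1/[x(1-x)]\}$ will do, since it is of Gevrey class two. Let

$$\bar f_n=\frac1n\sum_{i=1}^nK_h(X_i),\qquad h=\max\Big\{n^{-q},\ \Big[\frac{(\log t)^{2p}}t\Big]^{1/s}\Big\}.$$

**Theorem 3.** *For every $G\in\mathcal G_p$,*

$$\{E(\bar f_n-f_0)^2\}^{1/2}=O\Big(n^{-r}+\frac{(\log t)^{2p}}t\Big).$$

*In particular, the rate is $n^{-r}$ if $t\ge n^r(\log n)^{2p}$.*

**Proof.** Let $g$ be the derivative of $K_h$, so that $\|g\|=O(t^{1/s})$ and $K_h*U(t)=f_0+g*R(t)$. Let $\ell$ be the largest power of two with $\ell^s\le(\log t)^{3/2}/t$. By Lemma 2, $g*\kappa_\ell*R(t)$ is negligible.

Next, $\|g-g*\kappa_\ell\|=h^{-1}\|K'-K'*\kappa_{\ell/h}\|$. The function in the last norm has Fourier transform $i\xi\mathcal FK(\xi)[1-\mathcal F\kappa(\ell\xi/h)]$. This vanishes for $|\xi|\le h/\ell$, and $h/\ell\ge(\log t)^{2+1/(2s)}$. The $L_1$ norm of a function is bounded by a constant times the sum of the $L_2$ norms of its transform and of the derivative of its transform. So $\|g-g*\kappa_\ell\|$ is negligible, and by (6) so is $(g-g*\kappa_\ell)*R(t)$.

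Thus $K_h*U(t)-f_0$ is negligible. By (5), $E\bar f_n$ lies between $[1-G(h)]K_h*U(t)$ and $K_h*U(t)$, so the bias is $O(h^s)$. The variance is at most $(\sup K)E\bar f_n/(nh)=O(n^{-2r})$.

## 6. A Lower Bound for All Estimators

The second term in Theorem 3 is nearly unavoidable, even for an estimator that knows $t$ and $p$ and exploits the exact values of the ages.

**Theorem 4.** *Suppose that $t/\log n\to\infty$ and $t=O(n^\tau)$ for some $\tau<\infty$. Let $0<\eta<1$, and let $\rho_n>0$ satisfy*

$$\rho_n=o\big(n^{-r}\max\{1,n^r/t\}^{1-\eta}\big).\tag{10}$$

*Then for any estimators $T_n=T_n(X_1,\ldots,X_n)$ there is a $G\in\mathcal G_p$, supported by $(0,2]$ and not depending on $n$, for which*

$$\limsup_{n\to\infty}P\{|T_n-f_0|>\rho_n\}\ge1/2 .$$

The reduction to pairs of laws, with one random sign for each of a sparse sequence of sample sizes, is a familiar method; see Birgé (1986). The work lies in finding the pairs. Zero lifetimes do not affect ages, and a small mass of them will be exchanged for short positive lifetimes. The exchange is a high-order difference along a lattice, so it barely changes the renewal measure near $t$. It changes $1-G$ only at ages that are rarely seen.

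**Proof.** Fix an integer $J$ with $J\eta\ge1/r$ and $Jq\eta>1+2\tau$.

*Step 1. A sparse grid.* For $j\ge1$ and a power of two $L$, let $\Theta_j$ consist of the numbers $i2^{k-j}$ with integers $2^j\le i\le2^{j+1}$ and $0\le k<j+\log_2L$. This set runs from $1$ to $2^jL$, and the ratio of consecutive points is at most $1+2^{-j}$. Let $\Sigma_j$ be the set of sums of at most $J$ of its elements, with repetitions allowed and the empty sum included. For fixed $j$, $\#\Sigma_j=O((\log L)^J)$. So $L=L_j$ may be chosen with

$$(J+1)\,\#\Sigma_j<L_j.\tag{11}$$

*Step 2. The family of laws.* Let $h_0=1$ and $I_0=[1/2,1]$. At stage $j$ a sample size $n=n_j>n_{j-1}$ is chosen, large enough for the requirements below. Let $h_j$ be the least power of two with $h_j^s>2^{j+J+3}\rho_n$, and let $d_j=L_jh_j$. It is required that

$$(2^j+J)d_j\le h_{j-1}/2.\tag{12}$$

Put into $\Lambda$ the set $h_j\Theta_j$ and the multiples of $d_j$ in $[2^jd_j,h_{j-1}]$. By (11), the closed periodic set

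$$\mathcal B_j=h_j(\Sigma_j+[0,J+1])+d_j\mathbb Z$$

is not the whole line. So for large $n$ there is a nondegenerate closed interval $I_j\subset I_{j-1}$ for which $tI_j$ does not meet $\mathcal B_j$. When all stages are complete, take $a\in\bigcap I_j$.

With $\delta_x$ the unit mass at $x$, define

$$D_j=(\delta_0-\delta_{h_j})*(\delta_0-\delta_{d_j})^{*J},\qquad\varepsilon_j=2^{-j}h_j^s .$$

For a sequence $\omega$ of signs, let

$$H_\omega=\frac1Z\Big[G_\Lambda+\sum_{j\ge1}\varepsilon_j(|D_j|+\omega_jD_j)\Big],\qquad Z=1+2^{J+1}\sum_{j\ge1}\varepsilon_j\le2^{J+2}.$$

Each $D_j$ has total mass zero and first moment zero. So $H_\omega$ is a probability on $[0,1]$ whose mean $\mu\le1$ does not depend on $\omega$.

Let $G_\omega$ be the conditional law of $Y/a$ given $Y>0$, where $Y$ has law $H_\omega$. The added mass in $(0,x]$ is at most $2^{J+1}\sum_{h_j\le x}\varepsilon_j=o(x^s)$, so $G_\omega\in\mathcal G_p$. Its value of $f_0$ is $a(1-H_\omega\{0\})/\mu$. Therefore, if $\omega'$ differs from $\omega$ only in the $j$th sign,

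$$|f_0(\omega)-f_0(\omega')|=\frac{2a\varepsilon_j}{Z\mu}>2\rho_{n_j}.\tag{13}$$

Fix such a pair, drop the index $j$ from $h_j,d_j,D_j$ and $\varepsilon_j$, and write $u=at$. Let $H,H'$ be the two laws $H_\omega,H_{\omega'}$, and let $U,U'$ be their renewal measures. Deleting zero lifetimes does not alter ages, so the two laws of $aX$ are

$$\Pi(dx)=H(x,\infty)\,U(u-dx),\qquad \Pi'(dx)=H'(x,\infty)\,U'(u-dx),\qquad0\le x<1.$$

In Steps 3–5, the constants $c,C>0$ may depend on $j$ and on the earlier stages. They do not depend on $n_j$, $\omega$, $a$, or the later stages. Under $H$ or $H'$, a lifetime exceeds $1/2$ with probability at least $c$. Hence $U$ and $U'$ give mass at most $C$ to every unit interval, and there is a constant $C_2$ for which

$$\sum_{k>C_2t}H^{*k}[0,t]\le Ce^{-ct}.\tag{14}$$

*Step 3. The renewal measures nearly agree.* Let $Q$ be uniform on the multiples of $d$ in $(h_{j-1}/2,h_{j-1}]$. By (12), $H\ge cQ$. Let $m=\lfloor u/3\rfloor$. Expanding $\{cQ+(H-cQ)\}^{*m}$ by the binomial theorem gives

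$$H^{*m}=Q^{*J}*P_1+P_2,\tag{15}$$

where $P_1$ and $P_2$ are positive measures with $\|P_1\|\le1$ and $\|P_2\|\le Ce^{-ct}$. Since $\|(\delta_0-\delta_d)*Q\|\le Cd$,

$$\|H^{*m}*D\|\le C(h^J+e^{-ct}),$$

and the same holds for $H'$.

Now $U'-U=U'*(H'-H)*U$, and $H'-H=\pm2\varepsilon D/Z$. Write $U=U_0+H^{*m}*U$ with $U_0=\sum_{k<m}H^{*k}$, and similarly for $U'$. Then

$$U'*U=U_0'*U_0+U_0'*U*H^{*m}+U'*U*H'^{*m}.$$

The measure $U_0'*U_0*D$ is carried by $[0,2u/3+1]$, which misses $[u-1,u]$ for large $n$. Also $U[0,u]\,U'[0,u]\le Ct^2$. It follows that

$$|U'-U|\,[u-1,u]\le Ct^2(h^J+e^{-ct}).\tag{16}$$

*Step 4. The survival functions differ only at rare ages.* For $x\ge0$, the quantity $D(x,\infty)$ is bounded in absolute value by $2^J$, and it vanishes off

$$\mathcal A=\bigcup_{i=0}^J[id,id+h)\subset[0,1/2].$$

Let $I\subset(u/3,\infty)$ be any interval of length $(J+1)d$. Then $U(I)=(H^{*m}*U)(I)$. The measure $Q*U$ gives mass at most $Cd$ to every translate of $I$, because each atom of $Q$ has mass at most $Cd$ and the corresponding translates overlap at most $J+2$ times. So (15) gives

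$$U(I)\le C(h+e^{-ct}).\tag{17}$$

In particular, this bounds $U(u-\mathcal A)$.

A second bound uses the position of $u$. Let $H_*$ be the part of $H$ off $d\mathbb Z$. By (12), all atoms introduced before stage $j$ lie in $d\mathbb Z$, and all atoms introduced after it lie in $[0,h]$. Hence $\|H_*\|\le Ch^s$, and every atom of $H_*$ is congruent modulo $d$ to a point of $h(\Theta_j\cup[0,1])$.

If $S_k\in u-\mathcal A$ and at most $J$ of its summands were off $d\mathbb Z$, then $u$ would belong to $\mathcal B_j$. This is excluded by the choice of $a$. So at least $J$ summands are off the lattice, and

$$H^{*k}(u-\mathcal A)\le\binom kJ\big(H_*^{*J}*H^{*(k-J)}\big)(u-\mathcal A).$$

Sum this over $k\le C_2t$. Since $H_*^{*J}$ is carried by $[0,J]$, (17) bounds the sum by $C(th^s)^J(h+e^{-ct})$. Using (14) for the remaining $k$, and combining the two bounds, gives

$$U(u-\mathcal A)\le Ch\min\{1,(th^s)^J\}+Ce^{-ct}.\tag{18}$$

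*Step 5. The samples cannot be distinguished.* Let $\hbar^2(\Pi,\Pi')=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2$, and let $\Pi''(dx)=H'(x,\infty)U(u-dx)$. Since $H(x,\infty)\ge c$ on $\mathcal A$,

$$\hbar^2(\Pi,\Pi'')\le C\varepsilon^2U(u-\mathcal A).$$

Also $\hbar^2(\Pi'',\Pi')\le\|\Pi''-\Pi'\|$, which is bounded by (16). Since $h^s\le C\rho_n$ and $(2s+1)/s=1/r$, (18) now gives

$$n\hbar^2(\Pi,\Pi')\le C(n^r\rho_n)^{1/r}\min\{1,(t\rho_n)^J\}+Cnt^2\big(\rho_n^{J/s}+e^{-ct}\big).\tag{19}$$

The right side tends to zero as $n\to\infty$ with $j$ fixed. When $t\ge n^r$, the first term is $o(1)$ directly from (10). When $\zeta=t/n^r<1$, (10) gives $n^r\rho_n=o(\zeta^{-1})$ and $t\rho_n=o(\zeta^\eta)$, so the first term is $o(\zeta^{J\eta-1/r})=o(1)$. For the second term, $\rho_n^{J/s}=o(n^{-Jq\eta})$, and it suffices to recall that $Jq\eta>1+2\tau$ and $t/\log n\to\infty$.

So $n_j$ may be chosen to make (19) at most $j^{-2}$, whatever is done at later stages. The two laws of the sample of size $n_j$ then differ by at most $1/j$ on every event.

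*Step 6. Choice of the signs.* Let $\pi_j(\omega)$ be the probability under $G_\omega$ that $|T_{n_j}-f_0(\omega)|>\rho_{n_j}$. By (13) and Step 5,

$$\pi_j(\omega)+\pi_j(\omega')\ge1-1/j .$$

If the signs are independent and symmetric, then $E\pi_j\ge(1-1/j)/2$, and Fatou's lemma gives $E\limsup_j\pi_j\ge1/2$. Hence $\limsup_j\pi_j(\omega)\ge1/2$ for some $\omega$, and $G=G_\omega$ has the required property.

**Corollary 3.** *If $t/\log n\to\infty$ and $t=o(n^r)$, then no estimator satisfies $T_n-f_0=O_p(n^{-r})$ for every $G\in\mathcal G_p$.*

**Proof.** Apply Theorem 4 with $\eta=1/2$ and $\rho_n=n^{-r}(n^r/t)^{1/4}$.

**Corollary 4.** *Let $t=n^\tau$ with $\tau>0$. The supremum of the $e$ for which some estimator has error $O_p(n^{-e})$ at every $G\in\mathcal G_p$ is $\min(r,\tau)$. For the estimators $\hat f_n(0+)$ with nonrandom penalties satisfying $\alpha\to0$ and $n\alpha\to\infty$, it is $\min(r,\tau/p)$.*

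**Proof.** The first assertion follows from Theorems 3 and 4, since $\eta$ is arbitrary. The second follows from Corollary 2 if $\tau<pr$, and from Corollary 1 and the first assertion otherwise.

**Remark 2.** The threshold for the penalized estimator is exact. For arbitrary estimators, the range between $n^r$ and $n^r(\log n)^{2p}$ is left open, and Theorem 4 does not cover $t=O(\log n)$. The laws used in the negative results are discrete. Example 1 shows that some such irregularity is necessary among laws with bounded support.
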